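# Multi-Kink Quantile Regression for Longitudinal Data under Misspecification: A Phase Transition at $n^{1/8}$ Kinks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-kink quantile regression is used to find the points at which a longitudinal quantile curve changes slope. We ask what the fitted kinks estimate when the curve is smooth, so that the kink model is only an approximation. For a strictly convex or concave curve, $n$ observations and a growing number $K$ of kinks, the answer changes at $K\asymp n^{1/8}$. Below this threshold the kinks are asymptotically normal around their population counterparts, but their errors exceed the model-based standard errors by a factor of order at least $K^{3/2}$. We give a corrected confidence interval. At the threshold the limit is not Gaussian: it minimizes the action of a randomly forced Burgers equation. Above the threshold, a positive fraction of the kinks miss any given set of $K$ targets by a fixed fraction of the distance between kinks. The Schwarz criterion selects $K\asymp(n/\log n)^{1/5}$, which lies in this last regime. Consequently, a positive fraction of the kinks it reports are not reproduced by an independent replication of the study.

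## 1 Introduction

Kink regression summarizes a nonlinear trend by straight segments, and the joins are then read as times at which something happens. Li, Dowling and Chappell (2015) used one kink to date the acceleration of cognitive decline. Zhong, Wan and Zhang (2022) allowed several kinks in a quantile curve. Wan, Zhong, Zhang and Zou (2021) extended that model to longitudinal data, selected the number of kinks by a Schwarz criterion, and reported confidence intervals for two turning points of the progesterone curve.

Their theory assumes that the curve is exactly piecewise linear, as do Feder (1975) and, for panels, Kaddoura (2026). This is a strong assumption for a population curve, which mixes subjects who turn at different times. The first open problem listed by Wan et al. (2021) is to find the asymptotic behaviour of the estimator under misspecification and to base inference on it.

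Some parts of this problem are understood. Hansen (2017) allowed a single kink to be a pseudo-true parameter, and Banerjee and McKeague (2007) studied a single jump fitted to a smooth curve. Stone and Huang (2002) obtained convergence rates for the fitted curve with many free knots. Barrow and Smith (1978) and Barrow et al. (1978) described the best knots in the absence of noise. However, when the curve is smooth the selected number of kinks diverges, and to our knowledge no distribution theory for the estimated kinks covers this case.

In this paper we develop that theory for the working independence estimator. There are three main results. First, we derive the joint limit of all the kinks when $K=O(n^{1/8})$. It is Gaussian below the threshold and solves a random variational problem at the threshold. Second, we show that beyond the threshold the kinks do not settle near any nonrandom configuration, and that this applies to the fit chosen by the Schwarz criterion. Third, we show that below the threshold the model-based Wald intervals have coverage tending to zero, and we construct valid ones.

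The exponent has a simple heuristic explanation. Shift the kinks smoothly by about one spacing. Every segment keeps almost the same length, so the population loss rises by only $K^{-6}$. But the approximation error, which is an oscillation of height $K^{-2}$, changes its phase completely. The empirical loss therefore moves by $K^{-2}n^{-1/2}$, and the two effects balance when $K^8\asymp n$. Physicists know this competition as the pinning of an elastic lattice by impurities (Larkin, 1970; Fukuyama and Lee, 1978). That analogy guided our scaling, but the proofs do not use it.

Section 2 describes the model and the estimator. Section 3 states the asymptotic results, Section 4 treats confidence intervals, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Methodologies

### 2.1 Model setting

We observe $(X_{ij},Y_{ij})$ for $j=1,\dots,n_i$ and $i=1,\dots,N$, with $X_{ij}\in[0,1]$ and $n=\sum_i n_i$. Fix $\tau\in(0,1)$ and write
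$$Y_{ij}=q(X_{ij})+e_{ij},$$
where $q$ is the $\tau$th conditional quantile curve. Let $p$ be the density of $X$ and $f(v|x)$ the conditional density of $e$. Put $f(x)=f(0|x)$ and $w=pf$.

**(A1)** Subject $i$ contributes the first $n_i\le m$ entries of an independent copy of a fixed vector $\{(X_j,Y_j)\}_{j\le m}$. The entries share one marginal law, with $E|Y|<\infty$. Each pair $(X_j,X_{j'})$, $j\ne j'$, has a bounded density.

**(A2)** The density $p$ is positive and $C^4$ on $[0,1]$. The density $f(v|x)$ is bounded, and it is positive and $C^4$ on $[-v_0,v_0]\times[0,1]$ for some $v_0>0$.

**(A3)** The curve $q$ is $C^6$, and $q''$ has no zero in $[0,1]$.

The dependence among the errors of one subject is unrestricted. Define
$$\Gamma=\int_0^1(wq''^2)^{1/5}dx,\qquad \kappa=\frac{(wq''^2)^{1/5}}{\Gamma},\qquad U(x)=\int_0^x\kappa,\qquad \Lambda=\frac{\Gamma^5}{1440}.$$

### 2.2 Parameter estimation

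A fit with $K$ kinks has $J=K+1$ segments. Let $\mathcal G_J$ be the set of functions
$$g(x)=\alpha_0+\alpha_1x+\sum_{k=1}^K\beta_k(x-t_k)_+$$
such that $|g|\le b_0$ on $[0,1]$ and $t_k-t_{k-1}\ge c_0/J$ for $k=1,\dots,J$, where $t_0=0$ and $t_J=1$. The minimum segment length is the usual trimming of change point analysis (Bai and Perron, 1998). We require both constraints to be slack at the population optimum:

**(A4)** $b_0>\max|q|$ and $0<c_0<1/\max\kappa$.

With $\rho_\tau(v)=v\psi_\tau(v)$ and $\psi_\tau(v)=\tau-I(v<0)$, the estimator $\hat g$ is any minimizer over $\mathcal G_J$ of
$$S_n(g)=n^{-1}\sum_{i,j}\rho_\tau\{Y_{ij}-g(X_{ij})\}.$$
Its kinks are $\hat t_k$ and its slope changes are $\hat\beta_k$.

The population criterion is $M(g)=E\{S_n(g)-S_n(q)\}$. Lemma A.2 shows that for large $J$ it has a unique minimizer $g^*$, with $M(g^*)\sim\Lambda J^{-4}$. The kinks $t_k^*$ of $g^*$ are the natural targets. Their spacing near $x$ is asymptotic to $1/\{J\kappa(x)\}$.

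### 2.3 Choosing the number of kink points

Following Wan et al. (2021), let $\hat K$ minimize
$$\mathrm{SIC}(K)=\log\Big\{\min_{\mathcal G_{K+1}}S_n\Big\}+\frac{\log n}{2n}(2+2K),\qquad 0\le K\le K_{\max}.$$

## 3 Asymptotic Properties

Conditions (A1)–(A4) are in force throughout. When $K$ is nonrandom we also assume

**(A5)** $K/\log n\to\infty$ and $K=o(n^{1/5})$.

The behaviour of the kinks is governed by
$$\lambda=J^4/\sqrt n .$$

### 3.1 Limiting distribution

Let $\mathcal H$ consist of the absolutely continuous $\varphi$ on $[0,1]$ with $\varphi(0)=\varphi(1)=0$ and $\varphi'\in L^2$. Put
$$\sigma^2(u)=\frac{432\,\tau(1-\tau)}{\Gamma^5f\{U^{-1}(u)\}},\qquad G(u,v)=\min(u,v)\{1-\max(u,v)\}.$$
For independent Brownian motions $Z,Z_j,\tilde Z_j$, define a Gaussian process on $\mathcal H$ by
$$W(\varphi)=\sqrt{\tfrac32}\sum_{j\ge1}\frac1{\pi^2j^2}\int_0^1\sigma\big\{\cos(2\pi j\varphi)\,dZ_j+\sin(2\pi j\varphi)\,d\tilde Z_j\big\}.$$
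Let $V$ be the function of period one that equals $\theta^2(1-\theta)^2$ on $[0,1]$. Summing the Fourier series gives
$$\operatorname{Cov}\{W(\varphi),W(\tilde\varphi)\}=\tfrac12\int_0^1\sigma^2\{\tfrac1{30}-V(\varphi-\tilde\varphi)\}\,du.\tag{3.1}$$
Finally, let $\xi_n$ be the piecewise linear function that vanishes at $0$ and $1$ and has nodal values
$$\xi_n(k/J)=\sqrt n\,J^{-3}\kappa(t_k^*)(\hat t_k-t_k^*).$$

**Theorem 3.1.** *Suppose that (A5) holds and $\lambda\to\lambda_0\in[0,\infty)$. Then $\xi_n$ converges in distribution in $C[0,1]$ to a process $\xi$, and $M(\hat g)-M(g^*)=O_P(K^2/n)$.*

*(a) If $\lambda_0=0$, then $\xi(u)=\int_0^1G(u,v)\sigma(v)\,dZ(v)$, and the order $K^2/n$ is exact.*

*(b) If $\lambda_0>0$, then $\lambda_0\xi$ is the almost surely unique minimizer over $\mathcal H$ of*
$$\tfrac12\int_0^1\varphi'(u)^2\,du+\lambda_0W(\varphi).\tag{3.2}$$
*For each $u\in(0,1)$, the variable $\xi(u)$ has support $\mathbb R$, and there is $c>0$ such that $P\{|\xi(u)|>z\}\le e^{-cz^4}$ for large $z$. In particular, it is not normal.*

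The function $\lambda\xi_n$ measures the displacement of the kinks in units of their spacing. The limit is continuous, so neighbouring kinks move together. It does not involve the within-subject correlations.

The functional (3.2) is the action of a particle on a circle in a potential that is white in time. Minimizers of such actions are the characteristics of the randomly forced Burgers equation, studied for smoother potentials by E, Khanin, Mazel and Sinai (2000).

### 3.2 Beyond the threshold

**Theorem 3.2.** *Suppose that (A5) holds and $\lambda\to\infty$. There are constants $c,C>0$, depending only on the model, with the following property. For large $n$ and every nonrandom set $\mathcal S$ of at most $(1+c)K$ points, with probability at least $1-Cn^{-2}-C\exp(-c\lambda^{2/3})$:*

*(a) at least $cK$ of the estimated kinks are farther than $c/K$ from $\mathcal S$;*

*(b) $K\max_k|\hat t_k-t_k^*|\le C\lambda^{2/3}$;*

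*(c) both $M(\hat g)-M(g^*)$ and $S_n(g^*)-S_n(\hat g)$ lie between $c(nK)^{-2/3}$ and $C(nK)^{-2/3}$.*

Part (a) rules out every choice of target, not only the $t_k^*$. Part (b) implies $\xi_n\to0$, so the normal law of Theorem 3.1(a) fails here too. Applying the two theorems along subsequences gives the sharp threshold.

**Corollary 3.1.** *Under (A5), $K\max_k|\hat t_k-t_k^*|\to0$ in probability if and only if $K=o(n^{1/8})$.*

The theorems also measure the cost of estimating the kinks. In a regular model with $2K+2$ parameters, $n\{M(\hat g)-M(g^*)\}$ is of order $K$, and it is common to charge a fixed number of degrees of freedom per knot (Friedman and Silverman, 1989). Here the order is $K^2$ below the threshold and $n^{1/3}K^{-2/3}$ above it. Thus the cost rises to $n^{1/4}$ and then falls as kinks are added. Janson, Fithian and Hastie (2015) give other nonconvex fits for which counting parameters fails.

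### 3.3 Behaviour of the information criterion

Let $\mu=E\rho_\tau(e)$ and $K_n=\{4\Lambda n/(\mu\log n)\}^{1/5}$.

**Theorem 3.3.** *Suppose that $n^{1/5}\le K_{\max}=o(n)$. Then $\hat K/K_n\to1$ in probability. Moreover, there is $c>0$ such that, for any nonrandom sets $\mathcal S_n$ of at most $(1+c)K_n$ points, with probability tending to one at least $c\hat K$ of the selected kinks are farther than $c/\hat K$ from $\mathcal S_n$. The same holds if $\mathcal S_n$ is the set of kinks selected from an independent sample of the same size.*

The criterion therefore returns an accurate curve, but many of the joins of that curve are placed by the noise.

## 4 Confidence intervals for the kink points

Under correct specification, Wan et al. (2021) obtain the covariance matrix $n^{-1}\mathbf H^{-1}\boldsymbol\Sigma\mathbf H^{-1}$. Here $\mathbf H=E\{f(X)\mathcal X\mathcal X^{\mathrm T}\}$, the vector $\mathcal X$ is the gradient of $g(X)$ in its parameters, and $\boldsymbol\Sigma$ is the covariance of the normalized score, including the within-subject terms. Let $s_k$ be the standard error that this formula assigns to $\hat t_k$ when $\mathcal X$ is evaluated at $g^*$.

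For a corrected standard error, take uniformly consistent estimators $\hat w$ and $\hat f$ of $w$ and $f$. Put $\hat h_k=\hat t_k-\hat t_{k-1}$ and
$$\hat\Gamma=\sum_{l=1}^K\{\hat w(\hat t_l)\hat\beta_l^2\hat h_l^3\}^{1/5},\qquad 
\tilde s_k^2=\frac{432\,\tau(1-\tau)J^7\hat h_k^2}{n\hat\Gamma^5}\sum_{l=1}^K\frac{G(k/J,l/J)^2}{\hat f(\hat t_l)}.$$

**Theorem 4.1.** *Under (A5), $\max_ks_k=O(K^{3/2}/\sqrt n)=o(1/K)$. If also $K=o(n^{1/8})$ and $k/J\to u\in(0,1)$, then*
$$\frac{\hat t_k-t_k^*}{\tilde s_k}\xrightarrow{d}N(0,1),\qquad P(|\hat t_k-t_k^*|\le zs_k)\to0\quad\text{for every }z>0.$$

The model-based intervals are asymptotically much shorter than the spacing of the kinks, even in the regime of Theorem 3.2. Narrow intervals are therefore no evidence that the kinks are real.

## 5 Conclusion

For a smooth curve, estimated kinks can be matched with population kinks exactly when their number is $o(n^{1/8})$. Selection by the Schwarz criterion leads well outside this range.

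Several questions remain. We have not treated inflection points, additional covariates, or the estimator based on quadratic inference functions. Above the threshold, the largest displacement lies between a constant and $\lambda^{2/3}$ spacings. We expect the order $\lambda^{1/3}$, but we have not proved it, and our results do not exclude a normal limit on such a scale. It is also open whether the kinks of two independent studies agree only as often as chance predicts.

## Appendix: Proofs

Implied constants depend only on the quantities in (A1)–(A4). We regard functions of $x$ also as functions of $u=U(x)$, and $\|\cdot\|$ is the norm of $L^2(du)$. It is equivalent to the $L^2$ norms for $dx$ and for the law of $X$. Let $\mathcal H_R=\{\varphi\in\mathcal H:\|\varphi'\|\le R\}$, which is compact in the uniform norm.

A fit always comes with its knot vector $t$. Its segments are called cells, and we put $u_k=U(t_k)$ and $d_k=u_k-u_{k-1}$. Let $B$ be the function of period one that equals $s^2-s+1/6$ on $[0,1]$, and let $A=q''/(2\kappa^2)$.

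### A.1 The population problem

We have $M(g)=\int\ell\{x,g(x)-q(x)\}\,dx$, where
$$\ell(x,v)=p(x)\int_0^v(v-y)f(y|x)\,dy.$$
The function $\ell$ is convex in $v$. Its second derivative is bounded, and is bounded away from zero near $v=0$. Hence $M(g)\asymp\|g-q\|^2$ when $|g|\le b_0$.

If $g$ is linear on an interval $I$ of length $h$, then $|q''|\asymp1$ and the equivalence of norms on linear functions give
$$h^4\lesssim\sup_I|g-q|^2\lesssim h^{-1}\int_I(g-q)^2.\tag{A.1}$$
For the cell $[a,a+d]$ in the $u$ scale, let $\mathcal C(a,d)$ be the least loss on that cell among functions linear in $x$.

**Lemma A.1.** *For small $d$ the best line is unique. Its residual $g-q$ at $u=a+sd$ is $d^2\varrho(a,d,s)$, where $\varrho$ is $C^4$ and $\varrho(a,0,s)=-A(a)B(s)$. Moreover, $\mathcal C(a,d)=\Lambda d^5+d^7\vartheta(a,d)$, where $\vartheta$ is $C^2$.*

*Proof.* Let the cell be $[x_0,x_1]$ in the $x$ scale, with $h=x_1-x_0$. Write the residual at $x_0+hs$ as $h^2\{\alpha+\alpha's-Q(s)\}$, where $Q(s)=\int_0^s(s-y)q''(x_0+hy)\,dy$.

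The loss divided by $h^5$ is convex in $(\alpha,\alpha')$. This function and its gradient in $(\alpha,\alpha')$ extend to $C^4$ functions across the diagonal $x_0=x_1$. On the diagonal it equals
$$\tfrac12w\int_0^1(\alpha+\alpha's-\tfrac12q''s^2)^2ds.$$
This nondegenerate quadratic has optimal residual $-q''B/2$ and minimum $wq''^2/1440=\Lambda\kappa^5$. The implicit function theorem and the change of scale give $\varrho$.

The ratio $\mathcal C/d^5$ is $C^4$, is symmetric in the two endpoints, and equals $\Lambda$ on the diagonal. Taylor expansion about the midpoint has no linear term, which gives $\vartheta$. ∎

Let $D(t)=\sum_k\mathcal C(u_{k-1},d_k)$, and let $r_t$ be the residual of the best lines on the cells of $t$. This function may jump at the knots. Clearly $M(g)\ge D(t)$ for every $g$ with knots $t$.

**Lemma A.2.** *For large $J$, $D$ has a unique minimizer $t^*$. The residual $r^*=r_{t^*}$ is continuous, so $g^*=q+r^*$ is the unique minimizer of $M$ over $\mathcal G_J$. Also*
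$$d_k^*=J^{-1}+O(J^{-2}),\qquad d_{k+1}^*-d_k^*=O(J^{-3}).\tag{A.2}$$
*Uniformly over $t$ with $D(t)\lesssim J^{-4}$, we have $D(t)-D(t^*)=\{1+o(1)\}\Lambda\mathcal E(t)$, where*
$$\mathcal E(t)=\sum_k(d_k^3+2d_k^2d_k^*+3d_kd_k^{*2}+4d_k^{*3})(d_k-d_k^*)^2.$$

For squared loss, uniqueness for large $J$ is due to Barrow et al. (1978).

*Proof.* Lemma A.1 and monotonicity in the cell give $\mathcal C(a,d)\gtrsim d^5$ for all $d$. Thus $D(t)\lesssim J^{-4}$ implies $\sum d_k^5\lesssim J^{-4}$ and $\max d_k\to0$. A minimizer exists on the closed simplex, and comparison with equal $d_k$ shows that it satisfies this bound. None of its cells is empty, since a spare knot could halve another cell and lower $D$.

Stationarity in $u_k$ reads
$$d_k^{*4}\{1+O(d_k^{*2})\}=d_{k+1}^{*4}\{1+O(d_{k+1}^{*2})\}.$$
Multiplying these relations and using $\sum d_k^{*2}\to0$ gives $d_k^*\sim1/J$ uniformly. Then $\sum d_k^{*2}\lesssim1/J$, and the same relations give (A.2).

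By the envelope theorem, stationarity also says that $\ell(t_k^*,\cdot)$ takes equal values at the left and right limits of $r^*$. Both limits are small and have the sign of $-A$. Since $\ell$ is strictly monotone there, they coincide. Condition (A4) gives $g^*\in\mathcal G_J$.

Now expand $D$ about the stationary point in the variables $u_k$. Put $\delta_k=u_k-u_k^*$ and $\bar d_k=d_k+d_k^*$. The Taylor remainder of $\Lambda\sum d_k^5$ is exactly $\Lambda\mathcal E$. The remainder of $\sum d_k^7\vartheta$ is at most a constant times
$$\sum_k\{\bar d_k^5(d_k-d_k^*)^2+\bar d_k^7\delta_{k-1}^2\}.$$
We have $\sum\bar d_k^5\lesssim J^{-4}$ and
$$\max_k\delta_k^2\le J\sum_k(d_k-d_k^*)^2\lesssim J^4\mathcal E.\tag{A.3}$$
So this remainder is $O(\mathcal E\max\bar d_k^2)=o(\mathcal E)$. Uniqueness follows. ∎

Extend $r^*$ by constants outside $[0,1]$. By Lemma A.1 and continuity, $|r^*|\lesssim J^{-2}$ and $r^*$ has Lipschitz constant $O(J^{-1})$. For $\varphi\in\mathcal H$ define the residual with shifted phase,
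$$r_\varphi(u)=r^*\{u-\varphi(u)/J\}.$$
Then
$$J^2|r_\varphi-r_{\tilde\varphi}|\lesssim\min(|\varphi-\tilde\varphi|,1).\tag{A.4}$$

Let $\Theta$ be piecewise linear in $u$ with $\Theta(u_k^*)=k$. By Lemma A.1 and (A.2), $J^2r^*+A\,B(\Theta)$ has a bounded Lipschitz constant, and $\Theta'=J+O(1)$. Hence, wherever $u-\varphi(u)/J\in[0,1]$,
$$J^2(r_\varphi-r^*)=A\{B(\Theta)-B(\Theta-\varphi)\}+O(|\varphi|/J).\tag{A.5}$$

Let $\mathcal G^\circ=\{g\in\mathcal G_J:M(g)\le2\Lambda J^{-4}\}$. For $g\in\mathcal G^\circ$, define its phase $\varphi_g\in\mathcal H$ to be linear in $u$ on each cell, with $\varphi_g(u_k)=J\delta_k$. Put
$$\Delta(g)=\frac{J^6\{M(g)-M(g^*)\}}{20\Lambda},\qquad \mathcal L_n(g)=\frac{J^6\{S_n(g)-S_n(g^*)\}}{20\Lambda}.$$

**Lemma A.3.** *(a) On $\mathcal G^\circ$ we have $\|\varphi_g'\|^2\lesssim\Delta(g)\lesssim J^2$ and*
$$\mathcal E(t)+\|g-q-r_t\|^2+\|r_t-r_{\varphi_g}\|^2\lesssim J^{-6}\Delta(g).$$

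*(b) Uniformly over $g$ with $\Delta(g)=O(1)$, we have $\max_k|Jd_k-1|\to0$ and $\Delta(g)\ge\{\frac12-o(1)\}\|\varphi_g'\|^2$.*

*(c) Let $\varphi\in\mathcal H$ be $C^2$, with $\|\varphi'\|_\infty=o(J)$ and $\|\varphi''\|_\infty=o(J^2)$. Then some $g\in\mathcal G^\circ$ satisfies $\|\varphi_g'\|\lesssim\|\varphi'\|$ and*
$$\Delta(g)\le\{\tfrac12+o(1)\}\|\varphi'\|^2+CJ^{-2}\|\varphi''\|_\infty^2,\qquad\|\varphi_g-\varphi\|_\infty\lesssim J^{-1}\|\varphi'\|_\infty(1+\|\varphi\|_\infty).$$

*Proof.* (a) By (A.1), $\|g-q\|_\infty\lesssim J^{-3/2}$. Strong convexity on each cell therefore gives $M(g)-D(t)\gtrsim\|g-q-r_t\|^2$. Lemma A.2 bounds $\mathcal E$.

The map $u\mapsto u-\varphi_g(u)/J$ takes the $k$th cell of $t$ affinely onto that of $t^*$. On this cell $r_t=d_k^2\varrho(u_{k-1},d_k,s)$ and $r_{\varphi_g}=d_k^{*2}\varrho(u_{k-1}^*,d_k^*,s)$, with the same $s$. Their difference is $O(\bar d_k|d_k-d_k^*|+\bar d_k^2|\delta_{k-1}|)$, so its squared norm is $O(\mathcal E)$ by (A.3). Finally, since $d_k\gtrsim1/J$,
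$$\|\varphi_g'\|^2=J^2\sum_k(d_k-d_k^*)^2/d_k\lesssim J^6\mathcal E.$$

(b) Here $|d_k-d_k^*|\lesssim(J^3\mathcal E)^{1/2}\lesssim J^{-3/2}$. Whenever $Jd_k\to1$ uniformly, we have $\mathcal E\sim10J^{-6}\|\varphi_g'\|^2$. Apply Lemma A.2.

(c) Take $u_k=u_k^*+\varphi(u_k^*)/J$. Then $Jd_k\to1$ uniformly, and $\|\varphi_g'\|^2\le\{1+o(1)\}\|\varphi'\|^2$ by the Cauchy–Schwarz inequality. The bound on $\varphi_g-\varphi$ follows from $\varphi_g(u_k)=\varphi(u_k^*)$.

It remains to remove the jumps of $r_t$. By Lemma A.1 the jump at $u_k$ is
$$-\tfrac16A(u_k)(d_{k+1}+d_k)(d_{k+1}-d_k)+F(u_k,d_k,d_{k+1}),$$
where $F$ has derivative $O(J^{-3})$ in its first argument and $O(J^{-2})$ in the others. This jump vanishes at $t^*$. In passing from $t^*$ to $t$, the quantities $u_k$, $d_k$ and $d_{k+1}-d_k$ change by at most $C\|\varphi''\|_\infty$ times $J^{-1}$, $J^{-2}$ and $J^{-3}$, respectively. Together with (A.2), this shows that every jump is $O(J^{-4}\|\varphi''\|_\infty)$.

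Define $g$ by averaging the two limits of $q+r_t$ at each interior knot and keeping the end values. The best lines are stationary, so $M(g)-D(t)\lesssim J^{-8}\|\varphi''\|_\infty^2$. ∎

### A.2 Empirical process bounds

Let $P_n$ average over all $n$ observations, and let $P$ be their marginal law. Suppose that a class $\mathcal F$ satisfies $|F|\le\bar F$ and $PF^2\le\delta^2$, where $\bar F$ is a constant. Put
$$\mathcal J=\int_0^\delta\{1+\log N_{[\,]}(\varepsilon,\mathcal F,L^2(P))\}^{1/2}d\varepsilon.$$
Then, with probability at least $1-me^{-z}$,
$$\sqrt n\sup_{\mathcal F}|(P_n-P)F|\lesssim\mathcal J+\delta\sqrt z+\bar F(\mathcal J^2/\delta^2+z)/\sqrt n.\tag{A.6}$$
For independent observations, this is Lemma 3.4.2 of van der Vaart and Wellner (1996) combined with Talagrand's inequality in the form of Bousquet (2002). We apply it to each of the $m$ samples $\{(X_{ij},Y_{ij}):n_i\ge j\}$, $j=1,\dots,m$.

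Define
$$W_n(\varphi)=\frac{J^2\sqrt n}{20\Lambda}(P_n-P)\{\rho_\tau(e-r_\varphi)-\rho_\tau(e-r^*)\},$$
and put $L=(n/J^5)^{1/3}$ and $\zeta=J^7(\log L)/n$. Under (A5), $L\to\infty$ and
$$\zeta=\lambda^2\,\frac{\log L}J=\lambda^{4/3}\,\frac{\log L}L=o\{\min(\lambda^2,\lambda^{4/3})\}.$$

**Lemma A.4.** *Each of the following holds with probability at least $1-Cn^{-2}$.*

*(a) For any given $J\le n$, with $J'=J+\log n$, all $g\in\mathcal G_J$ satisfy*
$$|S_n(g)-S_n(q)-M(g)|\lesssim\{M(g)J'/n\}^{1/2}+J'/n.$$

*(b) Under (A5), $\hat g\in\mathcal G^\circ$, and all $g\in\mathcal G^\circ$ satisfy*
$$|\mathcal L_n(g)-\Delta(g)-\lambda W_n(\varphi_g)|\lesssim\{\Delta(g)\zeta\}^{1/2}+\zeta.$$

*Proof.* We first show that, for small $\varepsilon$, the set $\{g\in\mathcal G_J:\|g-q\|\le a\}$ is covered by $(C/\varepsilon)^{CJ}$ brackets of size $C\varepsilon a$.

Take a grid of mesh about $\varepsilon^2/J$ in the $x$ scale, and record which grid intervals contain the knots. There are at most $(C/\varepsilon^2)^J$ possibilities. Removing those intervals leaves a core in each cell, of at least half its length. Round the values of $g-q$ at the $2J$ endpoints of the cores to multiples of $\varepsilon a$. By (A.1) these values have Euclidean norm $O(a\sqrt J)$, so there are at most $(C/\varepsilon)^{2J}$ possible roundings.

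This information determines $g$ on the cores to within $\varepsilon a$. On a removed interval, $|g-q|$ is bounded by a constant times the sum of the neighbouring rounded absolute values, $\varepsilon a$, and the squared lengths of the neighbouring cells. By (A.1), the squares of these bounds sum to $O(Ja^2)$. The removed intervals therefore contribute $O(\varepsilon^2a^2)$ to the squared size of the bracket. This proves the covering bound. Since $\rho_\tau$ is Lipschitz, it transfers to the losses.

For (a), apply (A.6) with $\delta\asymp a$, $\mathcal J\lesssim a\sqrt J$, $\bar F\lesssim1$ and $z=J+3\log n$. Take a union over dyadic $a$ between $n^{-1/2}$ and a constant.

For (b), part (a) and $J'/n=o(J^{-4})$ give $\hat g\in\mathcal G^\circ$. The quantity to be bounded is $J^6/(20\Lambda)$ times $|(P_n-P)F_g|$, where
$$F_g=\rho_\tau(Y-g)-\rho_\tau(e-r_{\varphi_g}).$$
Because $d_k\gtrsim1/J$, the recorded grid intervals determine $\varphi_g$ uniformly to within $O(\varepsilon^2)$. By (A.4), the class $\{F_g:g\in\mathcal G^\circ\}$ thus has bracketing entropy $O\{J\log(C/\varepsilon)\}$ at scale $\varepsilon J^{-2}$.

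On the subclass with $J^{-6}\Delta(g)\le b^2$, Lemma A.3(a) gives $PF_g^2\lesssim b^2$. For $b\ge(J/n)^{1/2}$ we have $J^{-2}/b\le L^{3/2}$, so $\mathcal J\lesssim b(J\log L)^{1/2}$. Apply (A.6) with the same $z$, and take a union over dyadic $b$. ∎

Next we bound the oscillation of $W_n$. Let
$$\omega_n(R,\delta)=\sup\big\{|W_n(\varphi)-W_n(\tilde\varphi)|:\ \varphi,\tilde\varphi\in\mathcal H_R,\ J^2\|r_\varphi-r_{\tilde\varphi}\|\le\delta\big\}.$$
The entropy of $\mathcal H_R$ in the uniform norm is $O(R/\varepsilon)$ (Birman and Solomjak, 1967). By (A.4) and (A.6), for $\delta\lesssim R$, with probability at least $1-me^{-z}$,
$$\omega_n(R,\delta)\lesssim\sqrt{R\delta}+\delta\sqrt z+\min(R,1)(R/\delta+z)/\sqrt n.\tag{A.7}$$
Note that $W_n(0)=0$, and that $\delta=C\min(R,1)$ covers all pairs in $\mathcal H_R$. Hence, for $R\lesssim J$,
$$E\sup_{\mathcal H_R}|W_n|\lesssim R,\qquad\text{and, if }R\ge1,\quad P\Big(\sup_{\mathcal H_R}|W_n|>C\sqrt R\Big)\le me^{-R}.\tag{A.8}$$
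Also, for fixed $\delta\le1$, for $1\le R\lesssim J$ and for large $n$,
$$P\{\omega_n(R,\delta)>C\sqrt{R\delta}\}\le me^{-R\delta},\tag{A.9}$$
where $C$ does not depend on $\delta$.

### A.3 Proof of Theorem 3.1

*Step 1: the rate.* We have $\mathcal L_n(\hat g)\le0$ and $\zeta=o(\lambda^2)$. On the event of Lemma A.4(b), the inequality $4^l\lambda^2<\Delta(\hat g)\le4^{l+1}\lambda^2$ therefore forces the supremum of $|W_n|$ over $\mathcal H_{C2^l\lambda}$ to exceed $c4^l\lambda$. By (A.8) and Markov's inequality, this has probability $O(2^{-l})$. Thus $\Delta(\hat g)=O_P(\lambda^2)$, which is the stated bound on $M(\hat g)-M(g^*)$. Moreover, $\hat\xi=\varphi_{\hat g}/\lambda$ satisfies $\|\hat\xi'\|=O_P(1)$.

*Step 2: the limit of the noise.* For $\eta\in\mathcal H$ put $\nu_n(\eta)=W_n(\lambda\eta)/\lambda$. Define $\nu(\eta)=\{W(\lambda_0\eta)-W(0)\}/\lambda_0$ if $\lambda_0>0$, and $\nu(\eta)=-\int\sigma\eta\,dZ$ otherwise. By (A.4) and (A.7), $\nu_n$ is asymptotically equicontinuous in the uniform norm on each $\mathcal H_R$.

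For fixed $\eta$, the function $b_n^\eta=J^2(r_{\lambda\eta}-r^*)/\lambda$ is uniformly bounded. The loss difference in $W_n(\lambda\eta)$ equals $-\psi_\tau(e)(r_{\lambda\eta}-r^*)$ unless $|e|\lesssim J^{-2}$. Hence
$$\nu_n(\eta)=-\frac{\sqrt n}{20\Lambda}P_n\{\psi_\tau(e)b_n^\eta\}+o_P(1).$$
On each cell of $t^*$, $\Theta$ runs linearly through one period, while $A$ and $\eta$ are nearly constant. Thus (A.5) gives $b_n^\eta\to0$ weakly.

It follows that $b_n^\eta(u)b_n^{\tilde\eta}(u')$ integrates to $o(1)$ against every integrable function of $(u,u')$. By (A1), all covariances between different observations of one subject tend to zero.

For the diagonal terms, use
$$\int_0^1\{B(s)-B(s-\theta)\}^2ds=V(\theta)/3.$$
The density of $U(X)$ is $p/\kappa$, and $pA^2/\kappa=\Gamma^5/(4f)$. Since $20\Lambda=\Gamma^5/72$, the variance of the linear part of $\nu_n(\eta)-\nu_n(\tilde\eta)$ is
$$\int_0^1\sigma^2\lambda^{-2}V\{\lambda(\eta-\tilde\eta)\}\,du+o(1).$$
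By (3.1), or by $V(\theta)\sim\theta^2$ when $\lambda_0=0$, this converges to $\operatorname{Var}\{\nu(\eta)-\nu(\tilde\eta)\}$. The Lindeberg theorem for independent subjects gives finite-dimensional convergence. Therefore $\nu_n$ converges weakly to $\nu$ in $C(\mathcal H_R)$ for every $R$.

*Step 3: the limiting problem.* Let $\mathcal A(\eta)=\frac12\|\eta'\|^2+\nu(\eta)$. If $\lambda_0=0$, integration by parts shows that its unique minimizer is the process in part (a).

Let $\lambda_0>0$. Dudley's bound shows that $W$ has a version that is continuous on each $\mathcal H_R$, with $E\sup_{\mathcal H_R}|W-W(0)|\lesssim\sqrt R$ for $R\ge1$. Its variance is bounded. Gaussian concentration on dyadic shells then shows that, for large $R$, with probability at least $1-e^{-cR^4}$ the functional (3.2) exceeds its value at zero everywhere outside $\mathcal H_R$. Compactness and lower semicontinuity give a minimizer. The tail bound follows because $\|\varphi\|_\infty\le\|\varphi'\|$.

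For uniqueness we use a standard Gaussian argument, in the spirit of Kim and Pollard (1990, Lemma 2.6). Fix $\varphi_0\in\mathcal H$, and condition on the part of $W$ that is independent of $W(\varphi_0)$. The minimum of (3.2) is a concave function of $W(\varphi_0)$, and so is differentiable at the realized value almost surely. At such a point, all minimizers $\varphi$ have the same value of the covariance (3.1) with $W(\varphi_0)$. Let $\varphi_0$ range over a countable dense set. Then any two minimizers satisfy $\int\sigma^2V(\varphi-\tilde\varphi)=0$. Their difference is continuous, integer-valued and zero at the origin, so it vanishes.

For the support, fix $\varphi_0$ and $y>0$. By (3.1) and the Cameron–Martin theorem, adding $y\int\sigma^2V(\varphi-\varphi_0)$ to (3.2) gives, up to an additive constant, a process with an equivalent law. Comparison with $\varphi_0$ shows that its minimizers $\varphi_y$ remain in some $\mathcal H_R$ as $y\to\infty$, and that $\int V(\varphi_y-\varphi_0)\to0$. Hence $\varphi_y\to\varphi_0$ uniformly, almost surely. So the minimizer of (3.2) lies in any uniform neighbourhood of $\varphi_0$ with positive probability. A variable with support $\mathbb R$ and the stated tails cannot be normal.

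*Step 4: convergence of the minimizer.* Lemmas A.3(b) and A.4(b) give
$$\lambda^{-2}\mathcal L_n(\hat g)\ge\tfrac12\|\hat\xi'\|^2+\nu_n(\hat\xi)-o_P(1).$$
Let $\Psi$ be a finite set of $C^2$ functions in $\mathcal H$. Apply Lemma A.3(c) to $\lambda\eta$ for each $\eta\in\Psi$. Lemma A.4(b) and equicontinuity give
$$\lambda^{-2}\mathcal L_n(\hat g)\le\min_{\eta\in\Psi}\{\tfrac12\|\eta'\|^2+\nu_n(\eta)\}+o_P(1).$$
For closed $F\subset C[0,1]$ and $\varepsilon>0$, Step 2 therefore yields
$$\limsup P(\hat\xi\in F\cap\mathcal H_R)\le P\Big(\inf_{F\cap\mathcal H_R}\mathcal A\le\min_\Psi\mathcal A+\varepsilon\Big).$$
Let $\Psi$ increase to a dense subset of $\mathcal H$, and let $\varepsilon\downarrow0$. By compactness, lower semicontinuity and uniqueness, the limit of the right side is at most $P(\xi\in F)$. Together with Step 1, this proves that $\hat\xi$ converges in distribution to $\xi$.

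Finally, $\hat\xi(\hat u_k)=J(\hat u_k-u_k^*)/\lambda=\{1+o_P(1)\}\xi_n(k/J)$, and $\hat u_k-k/J\to0$, both uniformly in $k$. So $\xi_n$ has the same limit. When $\lambda_0=0$, the order $K^2/n$ is exact because $\Delta(\hat g)\gtrsim\lambda^2\|\hat\xi\|_\infty^2$ and $\xi\ne0$ almost surely. ∎

### A.4 Proof of Theorem 3.2

We work on the event of Lemma A.4(b). Every other event used below fails with probability $O\{\exp(-c\lambda^{2/3})\}$.

*Step 1: a fit that exploits the noise.* Divide $[0,1]$ into $b=\lceil c_1\lambda^{2/3}\rceil$ equal blocks, where $c_1$ is small. Then $b\to\infty$, and $J/b\asymp L/c_1\to\infty$.

Fix a smooth $\chi$ supported in $(0,1)$, with $0\le\chi\le\frac12$ and $\chi=\frac12$ on the middle third. Put $\varphi_l(u)=\chi(bu-l+1)$ and $T_l=W_n(\varphi_l)$. The supports are disjoint, so for every set $I$ of blocks,
$$W_n\Big(\sum_{l\in I}\varphi_l\Big)=\sum_{l\in I}T_l.$$

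By (A.5) on the middle third of block $l$, each observation's term in $\sqrt n\,T_l$ has second moment at least $c/b$. Its mean is $O(1/b)$. The covariance of two observations of one subject is $O(b^{-2})$, because their design density is bounded. Hence $ET_l^2\asymp1/b$, and Rosenthal's inequality gives $ET_l^4\lesssim b^{-2}$. Since $T_l$ is centred, Hölder's inequality yields
$$E\min(T_l,0)=-\tfrac12E|T_l|\le-cb^{-1/2}.$$

Changing one subject changes $\sum_l\min(T_l,0)$ by $O(n^{-1/2})$. By the bounded differences inequality, outside an event of probability $e^{-cb}$, the function $\varphi=\sum_{l:T_l<0}\varphi_l$ satisfies $W_n(\varphi)\le-c'\sqrt b$.

Now $\|\varphi'\|_\infty\lesssim b$ and $\|\varphi''\|_\infty\lesssim b^2$. Lemma A.3(c) provides $g$ with $\Delta(g)\lesssim b^2$, $\|\varphi_g'\|\lesssim b$ and $\|\varphi_g-\varphi\|_\infty\to0$. Applying (A.9) with a small fixed $\delta$ gives $W_n(\varphi_g)\le-c'\sqrt b/2$. For a sufficiently small $c_1$ we obtain
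$$\mathcal L_n(\hat g)\le\mathcal L_n(g)\le Cb^2-\tfrac12c'\lambda\sqrt b+o(\lambda^{4/3})\le-c_2\lambda^{4/3},\tag{A.10}$$
with $c_2>0$.

*Step 2: parts (b) and (c).* Apply (A.8) to dyadic radii $R\ge R_0=c_3\lambda^{2/3}$. For all $g\in\mathcal G^\circ$ this gives
$$\mathcal L_n(g)\ge\tfrac12\Delta(g)-C\lambda\{R_0+\Delta(g)^{1/2}\}^{1/2}-C\zeta.$$
Choose $c_3$ small and compare with (A.10). It follows that $\Delta(\hat g)\asymp\lambda^{4/3}$ and $-\mathcal L_n(\hat g)\asymp\lambda^{4/3}$. This proves (c), since $J^{-6}\lambda^{4/3}=(nJ)^{-2/3}$. Part (b) follows from $\|\varphi_{\hat g}\|_\infty\le\|\varphi_{\hat g}'\|\lesssim\lambda^{2/3}$.

*Step 3: part (a).* Let $\mathcal K$ be the nonrandom set of $g\in\mathcal G^\circ$ that obey the upper bound $\Delta(g)\le C\lambda^{4/3}$ from Step 2 and have fewer than $\varepsilon K$ knots farther than $\varepsilon/K$ from $\mathcal S$. Here $|\mathcal S|\le(1+\varepsilon)K$, and $\varepsilon$ is small compared with $c_0$. On $\mathcal K$ we have $\mathcal E\lesssim J^{-4}L^{-2}=o(J^{-4})$.

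Take two members of $\mathcal K$, with knots $t$ and $t'$. A point of $\mathcal S$ is within $\varepsilon/K$ of at most one knot of each. Hence all but $3\varepsilon K$ knots of either vector are paired with a knot of the other at distance at most $2\varepsilon/K$. It follows that all but $O(\varepsilon K)$ cells are paired, with both endpoints this close. Discard also the pairs in which a cell has $d_k>2/J$. There are $O(J^5\mathcal E)=o(J)$ of them.

The unpaired or discarded cells contribute $O(\varepsilon J^{-4})+O(\mathcal E)$ to $\|r_t\|^2$ and to $\|r_{t'}\|^2$, because $d_k^5\lesssim J^{-5}+d_k^3(d_k-d_k^*)^2$. On the overlap of two paired cells, Lemma A.1 gives $|r_t-r_{t'}|\lesssim\varepsilon J^{-2}$. The remaining parts of the paired cells have total length $O(\varepsilon)$ and carry residuals of size $O(J^{-2})$. Thus, for large $n$,
$$J^2\|r_t-r_{t'}\|\lesssim\sqrt\varepsilon.$$
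By Lemma A.3(a), the same bound holds for the corresponding functions $r_{\varphi_g}$.

If $\mathcal K$ is nonempty, fix $g_0\in\mathcal K$. Hoeffding's inequality gives $|W_n(\varphi_{g_0})|\le\varepsilon\lambda^{1/3}$ with the required probability. Then (A.9), with $R=C\lambda^{2/3}$ and $\delta=C\sqrt\varepsilon$, gives
$$\sup_{g\in\mathcal K}|W_n(\varphi_g)|\lesssim\varepsilon^{1/4}\lambda^{1/3}.$$
So $\mathcal L_n\ge-C\varepsilon^{1/4}\lambda^{4/3}$ on $\mathcal K$. For small $\varepsilon$, (A.10) shows that $\hat g\notin\mathcal K$. This proves (a). ∎

### A.5 Proofs of Theorems 3.3 and 4.1

*Proof of Theorem 3.3.* Let $M_J=\min_{\mathcal G_J}M$. Then $M_J\gtrsim J^{-4}$ for all $J$, and $M_J\sim\Lambda J^{-4}$. By Lemma A.4(a) and a union bound, with probability tending to one and for all candidates $J$,
$$\min_{\mathcal G_J}S_n-S_n(q)=M_J+O\{(M_JJ'/n)^{1/2}+J'/n\}.$$
The error is uniformly $o(J^{-4}+J\log n/n)$, and $S_n(q)\to\mu>0$ in probability. Bounded values of $J$ therefore cannot be selected. For $J\to\infty$ with $J=o(n)$,
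$$\mathrm{SIC}(J-1)-\log S_n(q)=\{1+o_P(1)\}\Big(\frac{\Lambda}{\mu J^4}+\frac{J\log n}n\Big)$$
uniformly. The expression in parentheses is minimized at $K_n$, and this gives $\hat K/K_n\to1$.

All $K\in[K_n/2,2K_n]$ satisfy (A5), with $\lambda$ at least a positive power of $n$. The failure probabilities in Theorem 3.2 sum to $o(1)$ over this range, uniformly in $\mathcal S$. This proves the second claim, with a smaller $c$. For the last claim, condition on the independent sample, whose selected number of kinks is also $\{1+o_P(1)\}K_n$. ∎

*Proof of Theorem 4.1.* By Lemma A.1, when $Jd_k\to1$ uniformly, the slope change of $q+r_t$ at $t_k$ is $\{1+o(1)\}q''(t_k)(t_k-t_{k-1})$. In particular, $|\beta_k^*|\asymp1/J$.

Since $n_i\le m$, we have $\boldsymbol\Sigma\le C\mathbf H$ in the matrix order. Hence $ns_k^2$ is at most a constant times the diagonal entry of $\mathbf H^{-1}$ for $t_k$. That entry is the maximum of $a_{t_k}^2$ subject to $a^{\mathrm T}\mathbf Ha\le1$. The function $a^{\mathrm T}\mathcal X$ is linear on each cell and has a jump of size $|\beta_k^*a_{t_k}|$ at $t_k^*$. The square of this jump is at most $CJ\|a^{\mathrm T}\mathcal X\|^2$. Therefore $ns_k^2\lesssim J^3$.

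Now let $\lambda\to0$. By Theorem 3.1(a), $\sqrt nJ^{-3}(\hat t_k-t_k^*)$ has a nondegenerate normal limit. Since $s_k=o(J^3/\sqrt n)$, the model-based coverage tends to zero.

By Lemma A.3, $J\hat h_l\kappa(\hat t_l)\to1$ uniformly in $l$, and $\|\hat g-q-r_{\hat t}\|=O_P(J^{-3})$. The function $\hat g-q-r_{\hat t}$ is linear on each cell, so its slopes are $O_P(J^{-3/2})$. Thus $\hat\beta_l=\{1+o_P(1)\}q''(\hat t_l)\hat h_l$ uniformly, and $\hat\Gamma$ is asymptotic to a Riemann sum for $\Gamma$. Consequently,
$$nJ^{-6}\kappa(t_k^*)^2\,\tilde s_k^2\to\int_0^1G(u,v)^2\sigma^2(v)\,dv$$
in probability. The right side is the variance of $\xi(u)$, and Slutsky's theorem completes the proof. ∎
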